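# Total image charge for the 3-D Laplace equation in layered media

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each reaction component of the Laplace Green's function in a layered dielectric is the potential of an absolutely summable sequence of image charges. In this paper, we estimate the total absolute charge $Q$ of these images for a medium with $L$ interfaces. If the contrast between adjacent layers is bounded and the thicknesses avoid finitely many hyperplanes, then $1+Q$ equals an explicit product over the interfaces, up to a factor $e^{O(L)}$, for any source and target layers. For two alternating materials with permittivity ratio $\kappa>1$, this gives
$$1+Q=\kappa^{L^2/8}\,L^{-L/4}\,e^{O(L)}.$$
In contrast, equal thicknesses give $Q=O(L)$ for a source and a target in the top layer. We also show that, on a prescribed range of distances, polylogarithmically many images approximate every reaction component. Their positions do not depend on the medium, and for bounded overall contrast their number and total charge are bounded independently of $L$.

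## 1. Introduction

The method of images is a classical tool for electrostatics in layered dielectrics. It replaces the material interfaces by charges in free space, to which the fast multipole method (FMM) [1] can be applied. It has been used in this way for capacitance extraction (cf. [2, 3]). Wang, Zhang and Cai [4] pointed out that suitable images are hard to find when there are many layers. Instead, they split the reaction field into four components, each described by one equivalent polarization source and a reaction density $\sigma^{\mathfrak{ab}}_{\ell\ell'}$, and built an FMM on this splitting. Its convergence was proved in [5].

Each reaction density is a sum of exponentials, so an exact system of images lies on a half-line behind each polarization source. We ask how much charge these images carry. Their total absolute charge $Q$ measures the cancellation in the image series. With at most two interfaces, $Q\le3$ for a source and a target in the top layer.

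The same series describes the echoes of a pulse in a layered acoustic medium, and most of what is known comes from that setting. Gibson [6, 7] found a formula for the individual amplitudes and interpreted them as the Taylor coefficients of a function on a polydisk. Absolute convergence follows from Wiener's lemma, as in the work of Banica [8]. The closest result is due to Beli, Ignat and Zuazua [9]. Let $V$ be the total variation of the logarithm of the permittivity. In our notation, they showed that $Q\le\tan(V/2)$ in the top layer if $V<\pi$, and that there is no bound in terms of $V$ alone if $V\ge\pi$. Divergent image series caused by negative permittivities are studied in [10]. To our knowledge, the growth of $Q$ with the number $L$ of interfaces has not been determined.

In this paper, we determine $1+Q$ up to a bounded factor per interface, for generic thicknesses and bounded contrast between adjacent layers (Theorem 1). For two alternating materials, $\log Q$ is quadratic in $L$, although the potentials obey a bound independent of $L$. The mechanism is as follows. An image is labelled by its numbers $n_j$ of round trips in the layers. An interface of contrast $\kappa$ allows $n_{j+1}\approx\kappa^{\pm1}n_j$ and multiplies the absolute charge by about $\sqrt{n_j}$. Most of the charge therefore comes from images for which $n_j$ grows geometrically up to the middle of the stack and then decreases. For finely graded media with generic thicknesses, we show that the top-layer charge is exponentially large as soon as $V$ exceeds the threshold of [9] by a fixed amount (Theorem 2). Finally, we show that approximate images do not suffer from this growth (Theorem 3).

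Section 2 contains the estimates for one interface. Section 3 combines them to prove Theorems 1 and 2. Approximate images are constructed in Section 4, and Section 5 concludes. The required properties of the reaction densities are derived in Appendix A.

## 2. Estimates for a single interface

In this section, we study the powers of the reflection map of one interface. We fix $\Lambda\ge1$. In Sections 2 and 3, the positive constants $C,c$ depend only on $\Lambda$ unless stated otherwise.

### 2.1. Powers of the reflection map

For $v>0$, put $r=\tanh(v/2)$ and define
$$b_v(w)=\frac{w-r}{1-rw},\qquad b_v(w)^n=\sum_{m\ge0}a_v(n,m)w^m,\qquad A_v(n,m)=|a_v(n,m)|.$$
Then
$$A_v(0,m)=\delta_{0m},\qquad A_v(n,0)=r^n,\qquad A_v(1,m)=(1-r^2)r^{m-1}\quad(m\ge1).\tag{2.1}$$
On the unit circle, $b_v(e^{i\theta})=e^{i\psi(\theta)}$, where
$$\psi'(\theta)=P(\theta):=\frac1{\cosh v-\sinh v\cos\theta}=1+2\sum_{j\ge1}r^j\cos j\theta .$$
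Parseval's identity gives
$$\sum_mA_v(n,m)^2=1,\qquad\sum_m(m-n)^2A_v(n,m)^2=n^2(\cosh v-1).\tag{2.2}$$
Integration by parts gives $m\,a_v(n,m)=\frac n{2\pi}\int e^{i(n\psi-m\theta)}d\psi$. The inverse of $b_v$ is $w\mapsto-b_v(-w)$, and hence
$$mA_v(n,m)=nA_v(m,n),\qquad n,m\ge1.\tag{2.3}$$
Finally, $b_v\circ b_{v'}=b_{v+v'}$ implies
$$\sum_lA_v(n,l)A_{v'}(l,m)\ge A_{v+v'}(n,m).\tag{2.4}$$

For fixed $v$, the estimate $\sum_mA_v(n,m)\asymp\sqrt n$ goes back to Kahane [11]. The concentration of the coefficients in $e^{-v}n\le m\le e^vn$ is analyzed in [12, 13]. Since we will compose $L$ such maps, we need high moments and narrow windows at the ends of this range, uniformly as $v\to0$. The estimates involve the function
$$\omega(x)=\min\{x^{1/2},x^{-1/4}\}\le1 .$$

### 2.2. Upper estimates

**Lemma 1.** *There is $\beta=\beta(\Lambda)\ge1$ such that, for $0<v\le\Lambda$, $u>0$, $B\ge\beta u$, $n\ge0$ and $X=e^v(n+B)$,*
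$$\sum_mA_v(n,m)^2(m+B)^u\le C(1+uv)^{-1/2}X^u.$$

*Proof.* Fix $\tau_0>0$ with $e^{\tau_0}\tanh(\Lambda/2)<1$. For $0<\tau\le\tau_0$,
$$\log|b_v(e^{\tau+i\theta})|=\tau+2\sum_{j\ge1}\frac{r^j}{j}\sinh(j\tau)\cos j\theta\le\tau P(\theta)+C_1v\tau^2.$$
Moreover, $e^v-P=e^vP\sinh v\,(1-\cos\theta)\ge v(1-\cos\theta)$.

Take $\beta=\max\{1,C_1,1/\tau_0\}$ and $\tau=u/(2X)\le\tau_0$. We have $y^u\le X^ue^{2\tau(y-X)}$ for $y>0$. By Parseval's identity on $|w|=e^\tau$, the sum is at most $\frac{X^u}{2\pi}\int_{-\pi}^\pi e^{E(\theta)}d\theta$, where
$$E(\theta)=-2\tau B(e^v-1)-2n\tau(e^v-P)+2C_1nv\tau^2 .$$
Since $2n\tau\le u\le B/\beta$, the last term is at most $v\tau B$. Therefore
$$E(\theta)\le-\tfrac12v\tau(n+B)(1-\cos\theta)=-\tfrac14e^{-v}uv(1-\cos\theta).$$
Integration in $\theta$ completes the proof. ∎

**Lemma 2.** *Let $0<v\le\Lambda$, $1\le s\le2L$, $B=16\beta L$, $n\ge0$ and $X=e^v(n+B)$. Then*
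$$\sum_mA_v(n,m)(m+B)^s\le CX^s\cdot\begin{cases}(L/s)^{3/4}\,\omega(Lv)\sqrt{X/L},&Lv\ge1,\\[2pt]1+\omega(Lv)\sqrt{X/L},&Lv<1.\end{cases}$$

*Proof.* Write $A=A_v(n,m)$ and $y=m+B$. Since $X\ge s\ge1$,
$$\sum_{y\le X}y^s\le\frac{2X^{s+1}}s,\qquad\sum_{y>X}y^{-2s}\le\frac{2X^{1-2s}}s .$$
The Cauchy–Schwarz inequality and Lemma 1 give
$$\sum Ay^s\le\Big(\sum A^2y^s\sum_{y\le X}y^s\Big)^{1/2}+\Big(\sum A^2y^{4s}\sum_{y>X}y^{-2s}\Big)^{1/2}\le CX^{s+1/2}s^{-3/4}v^{-1/4}.$$
This proves the first case.

For the second case, let $g=1+(m-n)^2/(1+nv)^2$. Then $\sum A^2g\le C$ by (2.2), and $\sum g^{-3/4}\le C(1+nv)$. Hölder's inequality and Lemma 1 give
$$\sum Ay^s\le\Big(\sum A^2y^{8s}\Big)^{1/8}\Big(\sum A^2g\Big)^{3/8}\Big(\sum g^{-3/4}\Big)^{1/2}\le CX^s\big(1+\sqrt{vX}\big).\qquad∎$$

### 2.3. A lower estimate

We use van der Corput's lemma [14, Ch. VIII]. For a smooth real $\varphi$ on an interval $I$, it bounds $|\int_Ie^{i\varphi}|$ by $8(\min|\varphi''|)^{-1/2}$, and also by $3/\min|\varphi'|$ if $\varphi'$ is monotone.

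**Lemma 3.** *There are $C_0,c>0$ with the following property. Let $0<v\le\Lambda$, $n\ge1$, $T\ge1$ and $\eta=C_0(1/T+\sqrt{v/n})$. Then, for both $x=e^vn$ and $x=e^{-v}n$,*
$$\sum_{|m-x|\le\eta x}A_v(n,m)\ge c\big(1+\omega(Tv)\sqrt{n/T}\big).$$

*Proof.* Let $C_2\ge1$ be a large constant, and suppose that $0<\lambda\le1$ satisfies $nv\lambda^4\ge C_2$. Take $I=[\lambda/2,\lambda]$ if $x=e^vn$, and $I=[\pi-\lambda,\pi-\lambda/2]$ otherwise. Since $P'=-P^2\sinh v\sin\theta$, there is $C_3\ge1$ such that
$$|P'|\ge cv\lambda,\qquad|nP-x|\le C_3nv\lambda^2=:\Delta/2\qquad\text{on }I.$$
Let $g_m=\frac1{2\pi}\int_Ie^{i(n\psi-m\theta)}d\theta$. Van der Corput's lemma gives $|g_m|\le C(nv\lambda)^{-1/2}$ for all $m$, and $|g_m|\le C/|m-x|$ for $|m-x|>\Delta$. By Parseval's identity, (2.2) and the Cauchy–Schwarz inequality,
$$\frac\lambda{4\pi}=\sum_ma_v(n,m)\overline{g_m}\le\frac C{\sqrt{nv\lambda}}\sum_{|m-x|\le\Delta}A_v(n,m)+\frac C{\sqrt\Delta}.$$
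The last term is at most $C\lambda C_2^{-1/2}$, which is below $\lambda/(8\pi)$ if $C_2$ is large enough. Hence
$$\sum_{|m-x|\le\Delta}A_v(n,m)\ge c\sqrt{nv\lambda^3}.\tag{2.5}$$

If $nv\ge C_2$, we apply (2.5) with
$$\lambda=\max\Big\{\big(C_2/(nv)\big)^{1/4},\ \min\{1,(Tv)^{-1/2}\}\Big\}.$$
Then $v\lambda^2\le\sqrt{C_2v/n}+1/T$ and $nv\lambda^3\ge\max\{1,\omega(Tv)^2n/T\}$, which proves the claim.

If $nv<C_2$, then (2.2) and Chebyshev's inequality show that the terms with $|m-x|\le Cnv$ carry at least half of $\sum_m A_v(n,m)^2$. The claim now follows from $A_v\ge A_v^2$, $v\le\sqrt{C_2v/n}$ and $\omega(Tv)^2n/T\le nv<C_2$. ∎

## 3. Total image charge in layered media

In this section, we express the total image charge as a sum over paths and estimate it with the lemmas above.

### 3.1. Images of the reaction components

We follow the notation of [4]. There are $L\ge2$ interfaces, at $z=d_0>\dots>d_{L-1}$. The layers have permittivities $\varepsilon_0,\dots,\varepsilon_L>0$, and the inner layers have thicknesses $D_j=d_{j-1}-d_j$. Put
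$$v_j=\Big|\log\frac{\varepsilon_j}{\varepsilon_{j+1}}\Big|,\quad r_j=\tanh\frac{v_j}2,\quad V_j=\sum_{i<j}v_i,\quad V=V_L,\quad\Gamma=\frac{\max\varepsilon_j}{\min\varepsilon_j}.$$
In this section all $v_j$ are positive.

For a source $\mathbf r'$ in layer $\ell'$, the Green's function satisfies $\Delta u=-\delta_{\mathbf r'}$ within the layers, with $u$ and $\varepsilon\partial_zu$ continuous. At a target $\mathbf r$ in layer $\ell$, its reaction part is the sum of the components
$$u^{\mathfrak{ab}}_{\ell\ell'}=\frac1{4\pi}\int_0^\infty J_0(k\rho)e^{-kZ}\sigma^{\mathfrak{ab}}_{\ell\ell'}(k)\,dk,\qquad\mathfrak a,\mathfrak b=1,2.$$
Here $\rho$ and $Z$ are the horizontal and vertical distances from $\mathbf r$ to the polarization source $\mathbf r'_{\mathfrak{ab}}$. Explicitly, $Z$ is the distance from $\mathbf r$ to the lower ($\mathfrak a=1$) or upper ($\mathfrak a=2$) boundary of its layer, plus the corresponding distance for $\mathbf r'$ and $\mathfrak b$. A component that refers to a missing boundary is zero.

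Consider a series $\sigma(k)=\sum_iq_ie^{-kt_i}$ with distinct real $t_i$, finitely many of which lie below any given bound. We write $\|\sigma\|=\sum|q_i|$. If $\sigma^{\mathfrak{ab}}_{\ell\ell'}$ is such a series, with finite norm and $t_i\ge0$, termwise integration gives
$$4\pi u^{\mathfrak{ab}}_{\ell\ell'}=\sum_i\frac{q_i}{\sqrt{\rho^2+(Z+t_i)^2}}.\tag{3.1}$$
Thus $q_i$ is an image charge at depth $t_i$ behind $\mathbf r'_{\mathfrak{ab}}$. No other locally finite, absolutely summable system of point charges has the same potential, because the charges are determined by the singularities of its analytic continuation. The *total image charge* is
$$Q_{\ell\ell'}=\sum_{\mathfrak a,\mathfrak b}\|\sigma^{\mathfrak{ab}}_{\ell\ell'}\|.$$

Let $\phi_j(w)=b_{v_j}(w)$ if $\varepsilon_j<\varepsilon_{j+1}$, and $\phi_j(w)=-b_{v_j}(-w)$ otherwise. Define
$$F(w_1,\dots,w_{L-1})=\phi_0\big(w_1\phi_1(w_2\cdots\phi_{L-2}(w_{L-1}\phi_{L-1}(0))\cdots)\big).$$
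The following facts are proved in Appendix A.

**Proposition 3.1.**

1. *Every reaction density is a series as above, with finite norm and $t_i\ge0$. Moreover, $\sigma^{11}_{00}(k)=F(e^{-2kD_1},\dots,e^{-2kD_{L-1}})$.*
2. *$|\log(1+Q_{\ell\ell'})-\log(1+Q_{00})|\le3(L+V)$ for all $\ell,\ell'$.*
3. *$|\sigma^{\mathfrak{ab}}_{\ell\ell'}(k)|\le2\Gamma^{3/2}|k|/\operatorname{Re}k$ for $\operatorname{Re}k>0$.*

Write $A_j=A_{v_j}$. A *path* is a sequence of nonnegative integers $n_j$, and its *weight* is the product of the factors $A_j(n_j,n_{j+1})$ over the interfaces it crosses. We expand $F$ one map at a time, as in the amplitude formula of [6]. The modulus of the coefficient of $w_1^{n_1}\cdots w_{L-1}^{n_{L-1}}$ is then the weight of the path with $n_0=1$ and $n_L=0$. The corresponding image has depth $2\sum n_jD_j$. Hence
$$Q_{00}\le\mathcal Q:=\sum_{n_0=1,\ n_L=0}\ \prod_{j=0}^{L-1}A_j(n_j,n_{j+1}),\tag{3.2}$$
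with equality if the $D_j$ are linearly independent over $\mathbb Q$.

We will also read paths backwards. If $n_J,\dots,n_I\ge1$, then (2.1) and (2.3) give
$$\Big(\prod_{j=J}^{I-1}A_j(n_j,n_{j+1})\Big)A_I(n_I,0)=\frac{\sinh v_I}2\,\frac{n_J}{n_I}\,A_I(1,n_I)\prod_{j=J}^{I-1}A_j(n_{j+1},n_j).\tag{3.3}$$
The factors $A$ on the right form the weight of a path from $1$ to $n_J$ that crosses the interfaces $I,I-1,\dots,J$ in this order.

### 3.2. The main estimate

Let $K_j$ be the smaller of the accumulated contrasts above and below interface $j$:
$$K_j=\exp\min\{V_j,\ V-V_{j+1}\}.$$

**Theorem 1.** *Suppose that $0<v_j\le\Lambda$ for all $j$, and let*
$$\Pi=\prod_{j=0}^{L-1}\Big(1+\omega(Lv_j)\sqrt{K_j}\Big).$$
*There is $C=C(\Lambda)$ such that, for all layers $\ell,\ell'$,*
$$C^{-L}\,\Pi\le1+Q_{\ell\ell'}\le C^L\,\Pi.$$
*The upper bound holds for all thicknesses. The lower bound holds outside finitely many hyperplanes $\sum m_jD_j=0$, whose nonzero integer normals depend on the permittivities. In particular, it holds for rationally independent thicknesses.*

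*Proof.* Choose finitely many paths that carry at least three quarters of $\mathcal Q$. Outside finitely many hyperplanes their depths are distinct, and then $Q_{00}\ge\frac34\mathcal Q-\frac14\mathcal Q=\frac12\mathcal Q$. By (3.2) and Proposition 3.1(2), it is enough to prove both bounds for $1+\mathcal Q$.

Let $J$ be the first index with $V_J>V-V_{J+1}$. Then $1\le J\le L-1$ and
$$K_j=e^{V_j}\ \ (j<J),\qquad K_j=e^{V-V_{j+1}}\ \ (j\ge J),\qquad|2V_J-V|\le\Lambda.\tag{3.4}$$

*Step 1: the upper part of the stack.* Let $f(n)$ be the total weight of the paths from $n_0=1$ to $n_J=n$. We claim that
$$\sum_n(n+1)f(n)\le C^L\prod_{j<J}\big(1+\omega(Lv_j)e^{V_j/2}\big).\tag{3.5}$$
With $B=16\beta L$, put
$$\xi_j(n)=\frac{n+B}{Be^{V_j}},\qquad h_i=\Big(\frac{L^i}{i!}\Big)^{3/4},\qquad\Psi_N(\xi)=\sum_{i=2}^Nh_i\,\xi^{i/2}.$$
For $2\le i\le L+1$, we have $(L/i)^{3/4}h_i\le Ch_{i+1}$ and $h_i\le Ch_{i+1}$. Apply Lemma 2 with $s=i/2$ and $X=Be^{V_{j+1}}\xi_j(n)$, and sum over $i$. In both cases of the lemma we obtain, for $2\le N\le L+1$,
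$$\sum_mA_j(n,m)\Psi_N(\xi_{j+1}(m))\le C\big(1+\omega(Lv_j)e^{V_j/2}\big)\Psi_{N+1}(\xi_j(n)).$$
Start from $n+1\le C^L\Psi_2(\xi_J(n))$ and use this inequality for $j=J-1,\dots,0$. Since $h_i\le e^L$ and $\xi_0(1)\le2$, we have $\Psi_{J+2}(\xi_0(1))\le C^L$. This proves (3.5). The argument applies to any sequence of at most $L$ interfaces with $v_j\le\Lambda$.

*Step 2: the upper bound.* The paths with $n_J=0$ contribute $f(0)$ to $\mathcal Q$. Group the others by the last index $I\ge J$ with $n_I\ge1$. A path of nonzero weight cannot leave $0$, so (3.3) applies. We bound the reversed paths by (3.5) for the sequence $v_I,\dots,v_J$. In this sequence, the variation preceding interface $j$ is at most $V-V_{j+1}$. Each group therefore contributes at most
$$C^L\Big(\sum_nnf(n)\Big)\prod_{j\ge J}\big(1+\omega(Lv_j)\sqrt{K_j}\big).$$
There are at most $L$ groups. Together with (3.4) and (3.5), this gives $\mathcal Q\le C^L\Pi$.

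*Step 3: a family of heavy paths.* If $V<\Lambda+2$, then $\Pi\le C^L$ and the lower bound is trivial. Otherwise, let $p$ be the first index with $V_p\ge1$, and let $q$ be the last index with $V-V_q\ge1$. Then $1\le p\le q\le L-1$, and both $V_p$ and $V-V_q$ lie in $[1,1+\Lambda]$.

Let $T=ML$, with $M\ge1$ to be chosen, and put
$$N_j=T\exp\min\{V_j,\ 2V_J-V_j\},\qquad\eta_j=C_0\big(1/T+\sqrt{2v_j/N_j}\big).$$
Then $N_{j+1}=e^{\pm v_j}N_j$, with the plus sign exactly when $j<J$. By (3.4),
$$e^{-\Lambda}\le\frac{N_j}{TK_j}\le e^{2\Lambda}.$$
Comparison with $\int_0^\infty e^{-x}dx$ gives $\sum_jv_j/K_j\le C$. The Cauchy–Schwarz inequality then gives $\sum_j\eta_j\le CM^{-1/2}$. Fix $M=M(\Lambda)$ so large that $\sum_j\eta_j\le1/4$ and $N_p\ge4$.

Consider the paths $n_p,\dots,n_q$ with $n_p=\lceil N_p\rceil$ and
$$\Big|\frac{n_{j+1}/N_{j+1}}{n_j/N_j}-1\Big|\le\eta_j,\qquad p\le j<q.$$
Every initial segment of such a path satisfies $N_j/2\le n_j\le2N_j$. So at each step the allowed values of $n_{j+1}$ include the window of Lemma 3. Since $\omega(Mx)\ge M^{-1/4}\omega(x)$, the total weight of these paths is at least
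$$c^L\prod_{p\le j<q}\big(1+\omega(Lv_j)\sqrt{K_j}\big).$$
For the remaining indices $K_j<e$, so this quantity is at least $C^{-L}\Pi$.

*Step 4: the two ends.* By (2.4), the paths from $n_0=1$ to $n_p$ have total weight at least $A_{V_p}(1,n_p)$. Likewise, the paths from $n_q$ to $n_L=0$ have total weight at least $A_{V-V_q}(n_q,0)$. We have $N_p\le Te^{V_p}$ and $N_q\le Te^{\Lambda+V-V_q}$, so $n_p,n_q\le CL$. By (2.1), both end weights are at least $C^{-L}$. Hence $\mathcal Q\ge C^{-L}\Pi$. ∎

**Corollary 1.** *Let the thicknesses be rationally independent, and let $v_j=V/L$ for all $j$, where $1\le V\le\Lambda L$. Then, for all $\ell,\ell'$,*
$$\log(1+Q_{\ell\ell'})=L\Big(\frac V8-\frac14\log V+O_\Lambda(1)\Big).$$
*In particular, for two alternating materials with permittivity ratio $\kappa>1$,*
$$1+Q_{\ell\ell'}=\kappa^{L^2/8}\,L^{-L/4}\,e^{O_\kappa(L)}.$$

*Proof.* Here $\omega(Lv_j)=V^{-1/4}$ and $\log K_j=\frac VL\min\{j,L-1-j\}$. Thus
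$$\log\Pi=\frac V{2L}\Big\lfloor\frac{(L-1)^2}4\Big\rfloor-\frac L4\log V+\sum_j\log\big(1+V^{1/4}K_j^{-1/2}\big).$$
The first term is $VL/8+O(V)$. The last sum lies between $0$ and $2V^{1/4}/(1-e^{-V/(2L)})\le CL$. For two materials, take $V=L\log\kappa$. The finitely many $L$ with $V<1$ are covered by the upper bound of Theorem 1. ∎

*Remark 3.1.* Some condition on the thicknesses is necessary. If $D_j=m_jD$ with integers $m_j$, then $\sigma_{00}^{11}=G(e^{-2kD})$. Here $G=\sum G_mw^m$ is rational of degree at most $N=\sum m_j$, and $|G|\le1$ on the closed unit disk. Spijker's lemma [15] gives $\int_0^{2\pi}|G'(e^{i\theta})|d\theta\le2\pi N$. Hardy's inequality [16] bounds $\sum_{m\ge1}|G_m|$ by half of this integral. So $Q_{00}\le1+\pi N$, which is $1+\pi(L-1)$ for equal thicknesses.

*Remark 3.2.* Let the thicknesses be rationally independent and $\ell=\ell'=0$. Parseval's identity for $F$ gives $\sum q_i^2\le1$. Any set of images carrying half of $Q_{00}$ therefore has at least $Q_{00}^2/4$ members. For two alternating materials and large $L$, this number is $\kappa^{L^2/4}L^{-L/2}e^{O_\kappa(L)}$.

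*Remark 3.3.* In the same setting, the growth is not offset by the distance of the images. On the unit polydisk, all intermediate values in the definition of $F$ have modulus at most $\tanh(V/2)\le1-e^{-V}$. Each $\phi_j$ is $e^\Lambda$-Lipschitz on the unit disk. By induction, $F$ is holomorphic and bounded by $1$ on a polydisk of radius $1+C^{-L}$. Cauchy's estimates then show that all but one unit of the absolute charge lies at depth at most $C^L\max_jD_j$, with a larger $C$. So the absolute values of the terms of (3.1) add up to at least
$$\frac{Q_{00}-1}{|\mathbf r-\mathbf r'_{11}|+C^L\max_jD_j}.$$
The sum of the terms themselves is $O(\Gamma^{3/2}/|\mathbf r-\mathbf r_{11}'|)$ by (4.1) below.

### 3.3. Finely graded media

If $V$ is bounded, Theorem 1 says only that $Q_{\ell\ell'}\le C^L$. We now show that this growth occurs above the threshold of [9].

Let $\bar A_j(n,m)$ be the coefficient of $w^m$ in $\big(\frac{r_j+w}{1-r_jw}\big)^n$, and let $\alpha_j=\arctan r_j\le v_j/2$. Then $A_j\le\bar A_j$. The addition formula for the tangent gives the known bound $\mathcal Q\le\tan(V/2)$ for $V<\pi$.

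**Theorem 2.** *For each $V_*>\pi$ there are $c,\mu_0>0$ with the following property. If the thicknesses are rationally independent, $V\ge V_*$ and $\mu:=\max_jv_j\le\mu_0$, then $Q_{00}\ge e^{c/\mu}$. In particular, if $v_j=V/L$ with $V>\pi$ fixed, then $\log Q_{00}\asymp L$ as $L\to\infty$.*

*Proof.* In this proof the constants depend only on $V_*$. For $n\ge1$, we have $\bar A_j(n,m)=\sum_iy_i$ and $A_j(n,m)=|\sum_i(-1)^iy_i|$, where
$$y_i=\binom ni\binom{n+m-i-1}{m-i}r_j^{\,n+m-2i},\qquad0\le i\le\min\{n,m\}.$$
Moreover, $y_{i-1}/y_i\le i(n+m-i)r_j^2\le nmr_j^2$. Comparing both sums with their last term gives
$$A_j(n,m)\ge(1-nmr_j^2)^2\bar A_j(n,m)\ge e^{-3nmr_j^2}\bar A_j(n,m)\qquad\text{if }nmr_j^2\le\tfrac12.\tag{3.6}$$
This also holds for $n=0$.

Consider a block of interfaces, relabelled $1,\dots,N$ in the order of crossing, with $\Theta=\sum\alpha_i\in[\pi/4,\pi/3]$. Let $W(n)$ be the total weight of the paths from $n$ to $0$ across the block. We claim that
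$$W(n)\ge\tfrac12(\tan\Theta)^ne^{-C\mu n^2},\qquad1\le n\le1/(3\mu).\tag{3.7}$$
Put $\theta_i=\alpha_{i+1}+\dots+\alpha_N$ and $x_i=\tan\theta_i$. Then $x_N=0$ and $x_{i-1}=(r_i+x_i)/(1-r_ix_i)$. Hence the numbers
$$\bar A_i(l,m)\,x_i^m/x_{i-1}^l$$
are the transition probabilities from $l$ to $m$ of a Markov chain $n_0=n,n_1,\dots,n_N=0$. The probability of a path is its $\bar A$-weight divided by $(\tan\Theta)^n$. Differentiating the generating function gives
$$\mathbb E(n_i\mid n_{i-1})=n_{i-1}\frac{\sin2\theta_i}{\sin2\theta_{i-1}}.$$
So $n_i/\sin2\theta_i$, $i<N$, is a nonnegative martingale. By Doob's inequality, with probability at least $1/2$ all $n_i$ are at most $2n/\sin2\Theta\le3n$. Apply (3.6) to these paths. Since $\sum r_i^2\le C\mu$, we obtain (3.7).

Fix $\Theta_0$ with $\pi/4<\Theta_0<\min\{V_*/4,\pi/3\}$. We have $\alpha_j=\frac{v_j}2(1+O(\mu^2))$. For small $\mu$, the stack therefore begins with two consecutive blocks whose angles lie in $[\Theta_0,\pi/3]$. Let $W_1$ refer to the first block crossed upwards, and $W_2$ to the second block crossed downwards. Let $f(n)$ be the total weight of the downward paths from $1$ to $n$ across the first block.

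Group the paths in $W_1(n)$ by the interface $I$ at which they reach $0$, and reverse them by (3.3). Extend each reversed path to the top by the constant path $1$, whose weight is $\prod_{j<I}(1-r_j^2)\ge1/2$. Each group then has weight at most $n f(n)\sinh v_I$. Summing over the first block gives $W_1(n)\le Cnf(n)$. Hence
$$Q_{00}=\mathcal Q\ge f(n)W_2(n)\ge\frac cn(\tan\Theta_0)^{2n}e^{-C\mu n^2}.$$
Since $\tan\Theta_0>1$, the choice $n=\lfloor c'/\mu\rfloor$ with a small $c'$ proves the lower bound. For equal $v_j$, the matching upper bound follows from Theorem 1. ∎

For a monotone profile, the threshold $V=\pi$ corresponds to the overall contrast $e^\pi\approx23.14$.

## 4. Approximation by a small number of images

In this section, we show that the cancellation among the exact images can be carried out in advance. The construction is the familiar piecewise Chebyshev interpolation on a geometric mesh. The point is to estimate it without using $Q_{\ell\ell'}$. All constants are now absolute, and adjacent permittivities may coincide. We write $R=|\mathbf r-\mathbf r'_{\mathfrak{ab}}|=\sqrt{\rho^2+Z^2}$.

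**Theorem 3.** *Let $0<2R_0\le R_1$, $\Gamma\ge2$ and $0<\delta<1$. There are depths $s_1,\dots,s_n\ge0$, depending only on these parameters, with*
$$n\le C\log(R_1/R_0)\log(\Gamma/\delta)$$
*and the following property. For every reaction component of every layered medium with overall contrast at most $\Gamma$, there are real charges $\tilde q_i$ such that*
$$\Big|4\pi u^{\mathfrak{ab}}_{\ell\ell'}-\sum_{i=1}^n\frac{\tilde q_i}{\sqrt{\rho^2+(Z+s_i)^2}}\Big|\le\frac\delta R\qquad\text{for }R_0\le R\le R_1.$$
*The charges can be chosen with $\sum|\tilde q_i|\le C\Gamma^{3/2}\log(R_1/R_0)\log^7(\Gamma/\delta)$. Conversely, any $n$ depths that permit this error bound for all such media satisfy*
$$n\ge\frac2{\pi^2}\log\frac{R_0+R_1}{2\sqrt{R_0R_1}}\,\log\frac1{96\delta}.$$

*Proof.* For the exact images in (3.1), let $\nu(g)=\sum q_ig(t_i)$ and
$$S(t)=\frac12\sum_iq_i(t-t_i)_+^2=\frac1{2\pi i}\int_{\operatorname{Re}k=1/t}e^{kt}\sigma^{\mathfrak{ab}}_{\ell\ell'}(k)\frac{dk}{k^3}.$$
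Proposition 3.1(3) gives $|S(t)|\le e\Gamma^{3/2}t^2$. Letting $k\to0^+$ in the same bound gives $|\nu(1)|\le2\Gamma^{3/2}$. Suppose that $g\in C^3[0,\infty)$ and $g^{(j)}(t)=O(t^{-1-j})$ at infinity for $0\le j\le3$. Taylor's formula gives $\nu(g)=-\int_0^\infty Sg'''dt$, so
$$|\nu(g)|\le e\Gamma^{3/2}\int_0^\infty t^2|g'''(t)|\,dt.\tag{4.1}$$

Let $T_j=2^{j-4}R_0$, and let $N$ be the first index with $T_N\ge4R_1$. Fix a smooth $\chi$ that equals $1$ on $[0,2]$ and $0$ on $[4,\infty)$. The functions
$$\chi_0=\chi(t/T_0),\qquad\chi_j=\chi(t/T_j)-\chi(2t/T_j)\ \ (0<j<N),\qquad\chi_N=1-\chi(2t/T_N)$$
add up to $1$. They are supported in $I_0=[0,4T_0]$, $I_j=[T_j,4T_j]$ and $I_N=[T_N,\infty]$, respectively. Let $x_j$ map $I_j$ onto $[-1,1]$, affinely in $t$ for $j<N$ and affinely in $1/t$ for $j=N$. The integral in (4.1) is invariant under dilations, and hence
$$|\nu(\chi_j\cdot G\circ x_j)|\le C\Gamma^{3/2}\|G\|_{C^3[-1,1]}.\tag{4.2}$$
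For $j=N$, one first subtracts the value at infinity and uses the bound on $\nu(1)$.

We have $4\pi u^{\mathfrak{ab}}_{\ell\ell'}=\nu(f)$, where $f(t)=(\rho^2+(Z+t)^2)^{-1/2}$. The singularities $-Z\pm i\rho$ of $f$ have modulus $R$ and lie in the closed left half-plane. So $f$ is holomorphic on
$$\Omega=\{|t|\le R_0/2\}\cup\{|\arg t|\le\pi/3\}\cup\{|t|\ge2R_1\}\cup\{\infty\},$$
where it satisfies $|f(t)|\le C/(R+|t|)$ and $|f(t)-f(0)|\le C|t|/R^2$. A fixed ellipse with foci $\pm1$ is mapped into $\Omega$ by every $x_j^{-1}$. On this ellipse, $f\circ x_j^{-1}$ differs from a constant by at most $CR^{-1}\min\{T_j/R,R/T_j\}$.

Let $f_j$ be the polynomial interpolating $f\circ x_j^{-1}$ at the $p$ Chebyshev points of the first kind. Interpolation reproduces constants and converges geometrically on a smaller ellipse [17], and hence in $C^3[-1,1]$. By (4.2),
$$\Big|\nu(f)-\sum_j\nu(\chi_j\cdot f_j\circ x_j)\Big|\le\frac{C\Gamma^{3/2}e^{-cp}}R\sum_j\min\Big\{\frac{T_j}R,\frac R{T_j}\Big\}\le\frac\delta R$$
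for $p=\lceil C\log(\Gamma/\delta)\rceil$. The approximating sum is a linear combination of the values of $f$ at $(N+1)p$ nodes $s_i$. Its coefficients $\tilde q_i$ do not depend on $\rho$ or $Z$.

The absolute coefficients of one patch add up to $\nu(\chi_j\cdot G\circ x_j)$, where $G$ is the polynomial interpolating their signs. The Lebesgue constant and Markov's inequality give $\|G\|_{C^3}\le Cp^7$. Now (4.2) gives the bound on $\sum|\tilde q_i|$.

For the converse, we use a Blaschke product argument of the kind used for Zolotarev problems (cf. [18]). Let $t\in[R_0,R_1]$ differ from all $s_i$. The three-layer medium with $\varepsilon_0=\varepsilon_1=2\varepsilon_2$ and $D_1=t/2$ has $\sigma_{00}^{11}=e^{-kt}/3$. Taking $\rho=0$, we see that
$$E(Z)=Z\Big(\frac1{3(Z+t)}-\sum_i\frac{\tilde q_i}{Z+s_i}\Big)$$
is bounded by $\delta$ on $[R_0,R_1]$. The function $\zeta=\sqrt{(R_0-Z)/(R_1-Z)}$ maps the complement of this interval in the Riemann sphere onto the right half-plane. Let $\zeta_0,\zeta_1,\dots,\zeta_n>0$ be the images of $-t,-s_1,\dots,-s_n$. The function
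$$E\cdot\prod_{i=0}^n\frac{\zeta-\zeta_i}{\zeta+\zeta_i}$$
has no poles in the half-plane, so it is bounded by $\delta$ there. At $Z=-t$ this gives
$$\delta\prod_{i=1}^n\Big|\frac{\zeta_0+\zeta_i}{\zeta_0-\zeta_i}\Big|\ge\frac{t(R_1-R_0)}{12(R_0+t)(R_1+t)}\ge\frac1{96}.$$
Take logarithms and integrate with respect to $d\zeta_0/\zeta_0$ as $t$ runs over $[R_0,R_1]$. This range has measure $\log\frac{R_0+R_1}{2\sqrt{R_0R_1}}$. Each of the $n$ factors contributes at most $\int_0^\infty\log\big|\frac{x+1}{x-1}\big|\frac{dx}x=\frac{\pi^2}2$, which proves the claim. ∎

For fixed $\Gamma$ and small $\delta$, the number of images is thus optimal up to a constant among real depths chosen independently of the medium. The lower bound does not apply to depths fitted to a given medium.

## 5. Conclusion

We have determined the total charge of the exact images in a layered medium up to a bounded factor per interface, assuming generic thicknesses and bounded contrast between adjacent layers. For two alternating materials it grows like $\kappa^{L^2/8}L^{-L/4}$, up to that factor. This gives a quantitative form to the difficulty with many layers noted in [4]. The growth belongs to the exact series only. For bounded overall contrast and a prescribed range of distances, approximate images exist whose number and total charge are bounded independently of $L$.

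Our results are asymptotic, and we have not optimized the constants or analyzed the cost of computing the approximate charges. Two questions remain open: the value of the factor $e^{O(L)}$ in Corollary 1, and the growth of $Q_{00}$ at the threshold $V=\pi$.

## Appendix A. Properties of the reaction densities

Here we prove Proposition 3.1. The proof also covers $v_j=0$, with $\phi_j(w)=w$. Fix $\ell'$ and $\mathfrak b$, and abbreviate $\sigma^{\mathfrak a}_\ell=\sigma^{\mathfrak{ab}}_{\ell\ell'}$. Put $e_\ell=e^{-kD_\ell}$, $e_0=e_L=1$ and $\gamma=\varepsilon_{\ell+1}/\varepsilon_\ell$. The transmission conditions at $z=d_\ell$ read (cf. [4, Appendix A])
$$\begin{pmatrix}\sigma^1_\ell\\ e_\ell\sigma^2_\ell+\delta_{\mathfrak b1}\delta_{\ell\ell'}\end{pmatrix}=\frac12\begin{pmatrix}1+\gamma&1-\gamma\\1-\gamma&1+\gamma\end{pmatrix}\begin{pmatrix}e_{\ell+1}\sigma^1_{\ell+1}+\delta_{\mathfrak b2}\delta_{\ell+1,\ell'}\\ \sigma^2_{\ell+1}\end{pmatrix},\tag{A.1}$$
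with $\sigma_0^2=\sigma_L^1=0$. The symmetry of the Green's function of $\nabla\cdot\varepsilon\nabla$ gives
$$\sigma^{\mathfrak{ab}}_{\ell\ell'}/\varepsilon_{\ell'}=\sigma^{\mathfrak{ba}}_{\ell'\ell}/\varepsilon_\ell .\tag{A.2}$$

Take $\ell'=0$ and $\mathfrak b=1$, and divide the first row of (A.1) by the second. This is the classical recursion for generalized reflection coefficients (cf. [10]), and it gives the stated formula for $\sigma^{11}_{00}$. Each $\phi_j$ is holomorphic near the closed unit disk and maps that disk to itself. So $F$ is holomorphic near the closed unit polydisk, and $Q_{00}\le\mathcal Q<\infty$.

Multiplication by $e_\ell^{\pm1}$ preserves the norm $\|\cdot\|$. The matrix in (A.1) and its inverse have $\ell^1$ operator norm at most $e^{v_\ell}$. Hence $1+Q_{\ell\ell'}$ and $1+Q_{\ell+1,\ell'}$ differ by a factor of at most $3e^{v_\ell}$. We pass in this way from $(0,0)$ to $(\ell',0)$, then to $(0,\ell')$ by (A.2), and then to $(\ell,\ell')$. This shows that every density is a series of finite norm. The total factor is at most $9^Le^{3V}$, which proves assertion 2.

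For assertion 3, normalize $1\le\varepsilon\le\Gamma$ and let $\operatorname{Re}k>0$. In layer $\ell$, define
$$U(z)=\sigma^1_\ell e^{-k(z-d_\ell)}+\sigma^2_\ell e^{-k(d_{\ell-1}-z)},\qquad Y=\varepsilon U'/k .$$
Both functions decay at $\pm\infty$. By (A.1), they are continuous except at one interface, where their jumps have moduli $1$ and $\varepsilon_{\ell'}$, respectively. Elsewhere $U'=kY/\varepsilon$ and $Y'=k\varepsilon U$. Let
$$\mathcal E=\int_{\mathbb R}\big(\varepsilon|U|^2+|Y|^2/\varepsilon\big)dz.$$
Integrating $(|U|^2)'$ and $(|Y|^2)'$ from $\pm\infty$ towards the jump gives
$$\sup|U|^2\le|k|\mathcal E,\qquad\sup|Y|^2\le\Gamma|k|\mathcal E.$$
Integrating the identity $(\operatorname{Re}U\overline Y)'=\operatorname{Re}k\,(\varepsilon|U|^2+|Y|^2/\varepsilon)$ gives
$$\mathcal E\operatorname{Re}k\le\sup|Y|+\Gamma\sup|U|\le2\Gamma\sqrt{|k|\mathcal E}.$$
Thus $\sqrt{|k|\mathcal E}\le2\Gamma|k|/\operatorname{Re}k$. The densities $\sigma^1_\ell$ and $\sigma^2_\ell$ are the values of $\frac12(U\mp Y/\varepsilon)$ at the lower and upper boundaries of layer $\ell$, so assertion 3 follows. In particular, each density is bounded as $k\to+\infty$. This forces $t_i\ge0$ and completes the proof of assertion 1. ∎
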